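\documentclass[a4paper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\Rot}{\mathsf{R}}

\begin{document}

\title{Asymptotically Optimal Evader Detection in Large Disks using Panning Fan-Shaped Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A disk of radius $R_0$ holds smart evaders of speed at most $V_T$, and $n$ sweepers must detect all of them. Each sweeper carries a fan-shaped sensor of length $2r$ and fixed half-angle $\alpha>0$. The midpoint of the fan's axis moves at speed at most $V_s$, and the fan pans about it at rate at most $\kappa V_s$. We determine the best critical speed and search time over all protocols, up to a factor $1+o(1)$ as $R_0/(nr)\to\infty$, uniformly in $n\ge1$ and $\kappa\in[0,\infty]$. The critical speed is $2\pi R_0V_T/(nW)$, where $W$ is the best rate at which one unit-speed sensor covers a large square without gaps. At $\mu$ times this speed, with $\mu>1$ bounded away from $1$, the optimal time is $(R_0/V_T)(\mu\ln\frac{\mu}{\mu-1}-1)$. Without panning $W$ is the fan's diameter, and with unrestricted panning it is $2r\sqrt{5-4\cos\alpha}$. For general $\kappa$ we bound $W$ but have no closed form. On large disks this beats the spiral pincer protocol, and the lower bound stated with it, by a constant factor: for every $\alpha>0$ if panning is fast enough, and for $\alpha>30^\circ$ with no panning at all.
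\end{abstract}

\section{Introduction}

\textbf{Motivation.} We ask how fast $n$ identical sweepers must be in order to detect every evader that starts in a disk of radius $R_0$, and how long the search must take. The evaders know the sweepers' plan and may follow any path of speed at most $V_T$. Nothing keeps them inside the disk.

Francos and Bruckstein \cite{fan} posed this problem for fan-shaped sensors of length $2r$ and half-angle $\alpha$. For even $n$ they computed the critical speed and the duration of a spiral pincer protocol. They also stated that no protocol succeeds below the speed
\begin{equation}
V_{LB}=\frac{\pi R_0V_T}{nr}. \label{vlb}
\end{equation}
Their critical speed is asymptotic to $V_{LB}$ when $R_0/(nr)$ is large. This suggests that on large disks a fan is worth no more than its central line. We show that it is worth more, and find how much.

\textbf{Panning cameras in practical search.} A camera can be turned while its carrier moves. The model in \cite{fan} limits the speed of the sensor's center and states no limit on turning. Real mounts have one, so we let the pan limit range from zero to infinity. A panning fan sweeps a wider lane than a fixed one, but the lane has ragged edges, and evaders left in the gaps spread out again. The relevant quantity turns out to be the rate of \emph{gap-free} coverage, which we call the mowing width $W$.

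\textbf{Overview of related research.} Patrols against moving targets go back to Koopman \cite{koopman}. Washburn \cite{washburn} studied channel patrols, and Boergens \cite{boergens} recently found optimal channel widths for a disk sensor over a range of speed ratios. McGee and Hedrick \cite{mcgee} treated guaranteed search in the open plane with disk sensors. Francos and Bruckstein developed circular, pincer and spiral protocols for line sensors in \cite{single,swarm,spiral}.

Bressan, Chiri and Salehi \cite{bcs} study the control of a moving set without modeling individual agents. In one version, surveyed in \cite{bressan}, the set expands at unit speed and the controller removes a given area per unit time. Covering a static region with a moving cutter is the lawn mowing problem of Arkin, Fekete and Mitchell \cite{afm}. Static coverage with a steerable camera is planned by optimization in \cite{gimbal}.

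\textbf{Contributions:} We fix the sensor and let $R_0/(nr)\to\infty$. The error terms are uniform in the team size and the pan limit.
\begin{itemize}
\item We prove that no protocol detects or even confines the evaders at a fixed fraction below the speed $2\pi R_0V_T/(nW)$. At a fixed fraction above it, or faster, we bound the search time of every protocol from below (Theorem~\ref{lower}).
\item We match both bounds with a protocol that works for any number of sweepers, odd or even (Theorem~\ref{upper}). Both theorems hold for all fans with $0<\alpha\le\pi$. They also hold for all convex sensors with interior that pan about one of their points.
\item We compute $W$ for zero and for unrestricted panning. In the latter case the optimal critical speed is asymptotic to $V_{LB}/\sqrt{5-4\cos\alpha}$. For $30^\circ<\alpha<90^\circ$ we show that $W$ stays exactly constant until the pan limit passes a positive threshold (Proposition~\ref{width} and Corollary~\ref{fans}).
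\end{itemize}

\textbf{Numerical Evaluation.} We tabulate the limiting gains. We also prove a confinement bound for finite disks, which shows that (\ref{vlb}) can be beaten already at $R_0=10r$. No proof relies on simulation.

\textbf{Paper Organization.} Section II sets up the model and Section III studies the mowing width. Section IV proves the lower bounds. Section V gives the protocol, its critical speed and sweep time, and numerical values. Section VI lists open questions.

\section{Panning-Based Search Problem Formulation}

We write $B(x,u)$ for a closed disk, $|X|$ for the area of a set and $\Rot_\theta$ for rotation by $\theta$. A \emph{sensor} is a compact set $K\subset\mathbb R^2$ that is star-shaped about the origin, called its \emph{pivot}, and about every point of some disk $B(c,r_0)$ with $r_0>0$. Thus
\begin{equation}
(1-\zeta)K+\zeta B(c,r_0)\subset K,\qquad 0\le\zeta\le1. \label{star}
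\end{equation}
Let $D$ be the diameter of $K$ and let $\rho=\max_{x\in K}|x|$.

A \emph{fan} is a circular sector of radius $2r$ and half-angle $\alpha\in(0,\pi]$. Its pivot is the midpoint of its axis, where \cite{fan} measures speed. A fan is convex, or else it is a union of two half-disks that share a neighborhood of the pivot. Hence it is a sensor with $c=0$. For fans,
\begin{equation}
\begin{aligned}
\rho&=r\sqrt{5-4\cos\alpha},\\
D&=\max\{2r,\;4r\sin(\min\{\alpha,\pi/2\})\}.
\end{aligned}\label{fanvalues}
\end{equation}

A sweeper in pose $(p,\theta)$ detects all evaders in its \emph{footprint} $p+\Rot_\theta K$. A \emph{protocol} prescribes $n$ locally Lipschitz trajectories of poses with
\[
|\dot p|\le V_s,\qquad |\dot\theta|\le\kappa V_s .
\]
Here $\kappa\in[0,\infty]$, and $\kappa=\infty$ means that panning is unrestricted. The team chooses its initial poses. Footprints may overlap, and acceleration is not limited. An evader is any $V_T$-Lipschitz path starting in $B(0,R_0)$. For given $\kappa$, the \emph{critical speed} $V_c$ is the infimum of the speeds at which some protocol detects all evaders by a finite time.

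A \emph{$\kappa$-path} is a trajectory of one sweeper with $V_s=1$. Let $\tau(s)$ be the infimum of the durations of $\kappa$-paths whose footprints cover $[0,s]^2$. The \emph{mowing width} is
\begin{equation}
W=W(\kappa)=\lim_{s\to\infty}\frac{s^2}{\tau(s)}. \label{defW}
\end{equation}
Section III shows that this limit exists and is positive and finite. Our benchmarks are
\begin{equation}
V^*=\frac{2\pi R_0V_T}{nW},\quad \mu=\frac{V_s}{V^*},\quad T^*=\frac{R_0}{V_T}\,g(\mu), \label{bench}
\end{equation}
where, for $\mu>1$,
\[
g(\mu)=\int_0^1\frac{u\,du}{\mu-u}=\mu\ln\frac{\mu}{\mu-1}-1 .
\]
The integral shows that, for $1<\mu\le\mu'$,
\begin{equation}
\frac1{2\mu}\le g(\mu)\le\frac1{2(\mu-1)},\quad
1\le\frac{g(\mu)}{g(\mu')}\le\frac{\mu'-1}{\mu-1}. \label{gbounds}
\end{equation}
For $0\le x<y$ put $G(x,y)=\int_0^x u\,du/(y-u)$. It equals $x\,g(y/x)$ when $x>0$.

\textbf{Comparison to related research.} The pincer speed of \cite{fan} solves
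\begin{equation}
(R_0-r)(\lambda-1)=\frac{2rV_s}{V_s+V_T}, \label{pincer}
\end{equation}
where $\ln\lambda=(2\pi/n-\gamma)V_T/\sqrt{V_s^2-V_T^2}$. The half-angle enters only through a correction $\gamma=O(r/R_0)$, so this speed is $(1+o(1))V_{LB}$. The bound (\ref{vlb}) is carried over from line and disk sensors \cite{swarm,mcgee}. It presumes that a sensor clears area at rate at most $2rV_s$, which fans can exceed.

The idea of balancing cleared area against isoperimetric growth is due to those works. Indeed, $T^*$ is the lifetime of a disk that shrinks concentrically in the model of \cite{bressan} with removal rate $nWV_s$. What we add is a proof that $nWV_s$ is the correct rate for rigid panning sensors, even though several sweepers may fill each other's gaps at different times.

We borrow several standard tools. Following constant-velocity evaders in their own frame is classical \cite{koopman,washburn}. The existence of $W$ and the joining of paths in Lemma~\ref{cost} adapt arguments for the traveling salesman problem \cite{bhh,karp}. Lemma~\ref{spread} is a discrete form of Knothe's map \cite{knothe}.

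\section{The Mowing Width of Fan-Shaped Sensors}

\begin{lem}\label{limit}
The ratio $\tau(s)/s^2$ converges. Its limit is unchanged if paths are required to end in their initial pose.
\end{lem}

\begin{proof}
Put $t_\kappa=\pi/\kappa$ for $0<\kappa<\infty$, $t_0=0$ and $t_\infty=\rho$. When $\kappa>0$, any turn can be made in time $t_\kappa$. Take a path covering $[0,s]^2$ and project its pivot onto $[-\rho,s+\rho]^2$. This does not increase the speed or move any footprint that meets $[0,s]^2$. The path can now be closed in extra time $2(s+2\rho)+t_\kappa$. Running through translates of the closed path row by row gives
\[
\tau(S)\le\lceil S/s\rceil^2\bigl(\tau(s)+3s+4\rho+t_\kappa\bigr).
\]
Divide by $S^2$, take the upper limit in $S$, and then take the lower limit in $s$.
\end{proof}

We shall use a standard bound on swept area. Let $\hat K$ be the convex hull of $K$, with outer normal $\nu$, and put
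\[
\Phi(v,\omega)=\int_{\partial\hat K}\bigl((v+\omega x^\perp)\cdot\nu\bigr)_+ .
\]
The area swept by $\hat K$ during $[0,L]$ is at most
\begin{equation}
|\hat K|+\int_0^L\Phi(\Rot_{-\theta}\dot p,\dot\theta)\,dt. \label{flux}
\end{equation}
This is the area formula for $(t,x)\mapsto p(t)+\Rot_{\theta(t)}x$ on $[0,L]\times\partial\hat K$. Only positive parts count, because the boundary cannot be receding when it first reaches a point. Applied to a disk, (\ref{flux}) gives Hotelling's \emph{tube inequality} \cite{hotelling}: the $u$-neighborhood of a curve of length $L$ has area at most $2uL+\pi u^2$.

\begin{prop}\label{width}
The mowing width of any sensor has the following properties.
\begin{itemize}
\item[(a)] $D\le W(\kappa)\le\min\{2\rho,(1+\pi\rho\kappa)D\}$.
\item[(b)] $W(\kappa)\ge\sqrt{4\rho^2-9\pi^2/\kappa^2}$ if $3\pi/(2\rho)<\kappa<\infty$.
\item[(c)] $W$ is nondecreasing and continuous on $[0,\infty]$, with $W(0)=D$ and $W(\infty)=2\rho$.
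\item[(d)] If $D<2\rho$, then $W(\kappa)<2\rho$ for all finite $\kappa$.
\item[(e)] For a fan with $\pi/6<\alpha<\pi/2$, there is $\kappa_*>0$ such that $W(\kappa)=D$ for $0\le\kappa\le\kappa_*$.
\end{itemize}
\end{prop}

\begin{proof}
(a) Since $K$ is connected, translating it perpendicularly to a diameter covers a strip of width $D$. Parallel lanes give $\tau(s)\le s^2/D+O(s)$. The tube inequality gives $W\le2\rho$. Finally, $\Phi(v,0)$ is $|v|$ times the width of $\hat K$ perpendicular to $v$, and the perimeter of $\hat K$ is at most $\pi D$. Hence
\begin{equation}
\Phi(v,\omega)\le\Phi(v,0)+\pi D\rho|\omega|\le D|v|+\pi D\rho|\omega|, \label{phibound}
\end{equation}
and (\ref{flux}) gives the remaining bound.

(b) The sensor contains a segment of length $\rho$ issuing from the pivot. Move along a line at unit speed and spin at rate $\kappa$. Consider a point off the line, at distance at most $\frac12\sqrt{4\rho^2-9\pi^2/\kappa^2}$ from it. It stays within $\rho$ of the pivot for time at least $3\pi/\kappa$. Meanwhile the segment turns by at least $3\pi$, and the bearing of the point changes by less than $\pi$. So the segment meets the point. Now use parallel lanes again.

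(c) Monotonicity is clear. Slowing a path down gives $W(\kappa')\le(\kappa'/\kappa)W(\kappa)$ for $0<\kappa<\kappa'<\infty$. Parts (a) and (b) handle the two endpoints.

(d) Scale so that $\rho=1$, and let $B_t=B(p(t),1)$. For a time interval $I=[a,b]$ let $U_I$ be the union of the footprints, and put
\[
X_I=U_I\cup B_a\cup B_b,\qquad N_I=\bigcup_{t\in I}B_t\supset X_I .
\]
The quantity $\Psi(I)=|X_I|-\pi$ is subadditive over adjacent intervals, and it is at most $2(b-a)$ by the tube inequality. It therefore suffices to show that the supremum of $\Psi([0,5])$ over $\kappa$-paths is less than $10$. The supremum is attained, by the Arzel\`a--Ascoli theorem and the upper semicontinuity of area on compact sets.

Suppose a path attains $10$. Then $\Psi(I)=2(b-a)$ on every subinterval, so $|X_I|=|N_I|$. As $X_I$ is closed and $N_I$ is a union of disks, $X_I=N_I$. Comparing areas also gives $|N_{[a,t]}\cap N_{[t,b]}|=\pi$ for $t\in I$. For $0<b-a<2$ it follows that the lens $B_a\cap B_b$ lies in every $B_t$, $t\in I$. In particular $p(a)\ne p(b)$, since otherwise $p$ would be constant on $I$ and $\Psi(I)=0$.

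The two corners of the lens are at least $\sqrt{4-(b-a)^2}$ apart, while $U_I$ has diameter at most $D+(1+\kappa)(b-a)$. So for all short $I$, one corner $z$ lies outside $U_I$. Then there are points arbitrarily close to $z$ outside $X_I=N_I$, whence $|z-p(t)|\ge1$ on $I$. The reverse inequality holds because $z$ is in the lens. Thus $p(I)$ is a nondegenerate arc of a unit circle. Overlapping intervals give the same circle, so $N_{[0,5]}$ lies in a disk of radius $2$. This yields $\Psi([0,5])\le3\pi<10$, a contradiction.

(e) By (\ref{flux}) it suffices to show that $\Phi(v,\omega)\le D$ for $|v|\le1$ and small $|\omega|$. The function $\Phi$ is convex. It is also even, because a rigid motion has zero total flux. So we may take $v$ to be a unit vector at an angle $|\phi|\le\pi/2$ to the axis of the fan, oriented away from the apex. Let $\phi_0=\frac12\min\{\alpha,\pi/2-\alpha\}$.

If $|\phi|\le\phi_0$, then $v\cdot\nu\ge\sin\phi_0$ on the arc and $v\cdot\nu\le-\sin\phi_0$ on both straight edges. For $\rho|\omega|\le\sin\phi_0$, therefore, $\Phi$ is the signed flux through the arc. The rotation contributes nothing to it, by symmetry about the axis. Hence $\Phi=D\cos\phi\le D$.

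The chord of the arc is the only diameter of the fan. By compactness, $\Phi(v,0)$ is bounded by a constant less than $D$ when $\phi_0\le|\phi|\le\pi/2$. The first inequality in (\ref{phibound}) completes the proof.
\end{proof}

By (\ref{fanvalues}), a fan has $D<2\rho$ unless $\alpha=\pi/3$. For $\pi/6\le\alpha\le\pi/2$ this follows from $4\rho^2-D^2=4r^2(1-2\cos\alpha)^2$, and the other cases are immediate. So $60^\circ$ is the only half-angle at which panning never increases $W$.

\textbf{Conventions for the proofs.} We take $V_T=1$ and write $V=V_s$. Given an accuracy $\varepsilon$, we choose a much smaller $\eta\in(0,1/4)$ and put
\[
\Lambda=(1+\eta)^2(1+2\eta).
\]
We then let $R_0/n\to\infty$. Note that $V=2\pi\mu R_0/(nW)$ tends to infinity when $\mu$ is bounded below.

Uniformity in $\kappa$ follows from Proposition~\ref{width}(c). Divide $[0,\infty]$ into finitely many intervals, on each of which $W$ varies by a factor of at most $1+\eta$. Round $\kappa$ up to an endpoint for the lower bound, and down to an endpoint for the protocol. This changes $\mu$ by a factor of at most $1+\eta$. When $\mu\ge1+\varepsilon$, it changes $T^*$ by a factor $1+O(\eta/\varepsilon)$, by (\ref{gbounds}). We may therefore fix one $\kappa\in(0,\infty]$ in the proof of Theorem~\ref{lower}, and one $\kappa\in[0,\infty)$ in the proof of Theorem~\ref{upper}.

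\section{Lower Bound on the Speed of Sweepers with Panning Sensors}

The evaders will travel in square packets that drift apart. To destroy a packet the team must mow all of it, and one survivor can refill an area larger than the packet. We first show that dividing a square among many sweepers and many visits saves almost nothing. All squares in this section are closed and axis-parallel.

\begin{lem}\label{cost}
Let $\kappa>0$. There is $s\ge\rho$ with the following property. Suppose finitely many $\kappa$-paths, defined on a time interval of length at least $s$, together cover a square $Q$ of side $s$. Then their pivots spend a total time of at least $s^2/((1+\eta)W)$ in the interior of $Q$.
\end{lem}

\begin{proof}
Let $b>0$ and $s>2(b+\rho)$. Let $Q'$ be the concentric square of side $s-2(b+\rho)$. For each path, consider the maximal time intervals in which its pivot is interior to $Q$. Call the closure of such an interval a \emph{visit} if the footprint meets $Q'$ during it. The visits cover $Q'$.

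When a footprint meets $Q'$, its pivot is at least $b$ from $\partial Q$. So each visit lasts at least $b$. If there are $M$ visits of total duration $L$, then $M\le L/b$. We may assume $L\le s^2/W$.

Divide $Q$ into $k^2$ equal squares, $k=\lceil\sqrt M\,\rceil$, and order them along a snake. Tour the $2M$ endpoints of the visits in this order and return to the first one. The length of this tour is at most
\[
2M\sqrt2\,s/k+ks+\sqrt2\,s\le7s\sqrt M .
\]
Adding turns gives a closed $\kappa$-path through all $2M$ endpoint poses, of duration at most $7s\sqrt M+2Mt_\kappa$.

Form a multigraph on the $2M$ endpoints, treating coincident ones as distinct. Its edges are the visits, the legs of the tour, and a second copy of every other leg. It is connected and $4$-regular, so it has an Euler circuit. Since $\kappa$-paths can be reversed, this circuit is a single $\kappa$-path covering $Q'$. Therefore
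\[
\tau(s-2b-2\rho)\le L+s^2\Bigl(\frac{14}{\sqrt{Wb}}+\frac{4t_\kappa}{Wb}\Bigr).
\]
Choose $b$ large, and then $s$ large, using (\ref{defW}).
\end{proof}

Fix this $s$ and a grid of squares of side $s$, and put
\[
\ell=\frac{202s^2}{\eta W}\ge s .
\]
The \emph{radius} of a finite family of grid squares is the number $u\ge0$ for which their total area is $\pi u^2$.

\begin{lem}\label{spread}
Let a family of grid squares have radius $u\ge\ell/\eta$. Its squares $Q$ can be given velocities $v_Q$ with $|v_Q|\le1$, and rectangles $P_Q\supset Q+\ell v_Q$, such that:
\begin{itemize}
\item[(i)] for each $t\ge0$, the squares $Q+tv_Q$ have disjoint interiors;
\item[(ii)] the $P_Q$ have disjoint interiors, sides at most $2s$, and area at least $(1+\ell/u)^2s^2$.
\end{itemize}
\end{lem}

\begin{proof}
Let the nonempty columns contain $N_1,N_2,\dots$ squares, from left to right, and let $N=\sum N_i$. Cut the unit disk into vertical slabs $a_{i-1}\le x_1\le a_i$ of areas $\pi N_i/N$. Let $H_i$ be the mean height of slab $i$. Slice the rectangle $[a_{i-1},a_i]\times[-H_i/2,H_i/2]$ horizontally into $N_i$ equal rectangles. Assign these to the squares of column $i$, from bottom to top.

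Each square $Q$ thus receives a rectangle $Z_Q$ of area $\pi/N=s^2/u^2$. Some vertical chord of slab $i$ has length at least $H_i$. Hence $Z_Q$ contains a point $v_Q$ of the unit disk.

The Minkowski sums $Q+tZ_Q$ have disjoint interiors for all $t\ge0$. Indeed, for squares in different columns both summands are ordered in the same way horizontally. For squares in one column both are ordered in the same way vertically. This gives (i).

If $Z_Q$ has sides $\beta_1,\beta_2$, then the rectangle $Q+\ell Z_Q$ has area
\[
(s+\ell\beta_1)(s+\ell\beta_2)\ge\bigl(s+\ell\sqrt{\beta_1\beta_2}\bigr)^2=(1+\ell/u)^2s^2 .
\]
Obtain $P_Q$ from it by shortening any side longer than $2s$ to length $2s$, keeping $Q+\ell v_Q$ inside. If a side is shortened, the area is still at least $2s^2\ge(1+\eta)^2s^2$. This gives (ii).
\end{proof}

Call a family of grid squares \emph{occupied} at time $t$ if each point of each square can be reached at time $t$ by an evader not detected before $t$. Put
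\begin{equation}
Y=\frac{\Lambda nW(V+1)}{2\pi}=\Lambda\Bigl(1+\frac1V\Bigr)\mu R_0 . \label{defY}
\end{equation}

\begin{lem}\label{step}
Fix any protocol. If a family of radius $u\ge\ell/\eta$ is occupied at time $t$, then a family of radius $u'$ is occupied at time $t+\ell+5s$, where
\begin{equation}
u'^2\ge u^2-2\ell(Y-u). \label{rec}
\end{equation}
\end{lem}

\begin{proof}
During $[t,t+\ell]$, let every point of each square $Q$ move with velocity $v_Q$. Call $Q$ \emph{lost} if all these evaders are detected in that interval.

In the frame moving with $Q$, the pivots have speed at most $V+1$ and the pan rates are at most $\kappa(V+1)$. After rescaling time by $V+1$ we may apply Lemma~\ref{cost}. If $Q$ is lost, the pivots spend total time at least $s^2/((1+\eta)W(V+1))$ in the interior of the moving square. These interiors are disjoint at each instant, and the team has total time $n\ell$. So the lost squares have total area at most $(1+\eta)nW(V+1)\ell$.

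For every other $Q$, choose one survivor and let $x_Q\in Q+\ell v_Q$ be its position at time $t+\ell$. Call $Q$ \emph{disturbed} if a footprint meets $B(x_Q,5s)$ during $[t+\ell,t+\ell+5s]$. In that case all of $Q+\ell v_Q$ lies within $5s+\rho+\sqrt2s<8s$ of the curve traced by a pivot in this interval. By the tube inequality, the disturbed squares have total area at most
\[
n(80V+64\pi)s^2\le202ns^2(V+1)=\eta nW(V+1)\ell .
\]

Suppose $Q$ is neither lost nor disturbed. Every grid square meeting $P_Q$ lies in $B(x_Q,5s)$, since $3\sqrt2<5$. The survivor can therefore reach any point of such a square, undetected, at time $t+\ell+5s$. These grid squares form the new family, and we assign each of them one such $Q$ as its \emph{parent}. They cover the corresponding rectangles $P_Q$, so
\[
\pi u'^2\ge\Bigl(1+\frac\ell u\Bigr)^2\bigl(\pi u^2-(1+2\eta)nW(V+1)\ell\bigr).
\]
As $\ell/u\le\eta$, this implies (\ref{rec}).
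\end{proof}

\begin{thm}\label{lower}
For every sensor and every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following holds whenever $n\ge1$, $\kappa\in[0,\infty]$ and $R_0\ge Cn\rho$.
\begin{itemize}
\item[(a)] If $V_s\le(1-\varepsilon)V^*$, then against every protocol some evader is never detected. Moreover, no bounded set contains all undetected evaders at all times.
\item[(b)] If $V_s\ge(1+\varepsilon)V^*$, then every protocol needs time at least $(1-\varepsilon)T^*$ to detect all evaders.
\end{itemize}
\end{thm}

\begin{proof}
The grid squares inside $B(0,R_0)$ are occupied at time $0$. Their radius $u_0$ lies in $[R_0-2s,R_0]$. As long as the radius is at least $\ell/\eta$, Lemma~\ref{step} yields further occupied families, of radii $u_k$ at times $k(\ell+5s)$.

(a) A protocol remains admissible when $V_s$ increases, so assume $\mu=1-\varepsilon$. For small $\eta$ and large $R_0/n$ we have $Y<u_0$. By (\ref{rec}) and induction, $u_k^2$ grows by at least $2\ell(u_0-Y)$ at each step. So the occupied area tends to infinity. Each family is finite, and K\"onig's lemma gives an infinite sequence of squares, each the parent of the next. Joining the paths of their chosen survivors gives an evader that is never detected.

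(b) Suppose all evaders are detected by time $T$. First let $1+\varepsilon\le\mu\le1/\eta$. Discard squares where necessary so that $u_{k+1}\le u_k$. This preserves (\ref{rec}), because $Y>R_0$. Then
\[
G(u_k,Y)-G(u_{k+1},Y)\le\frac{u_k^2-u_{k+1}^2}{2(Y-u_k)}\le\ell .
\]
Since the search ends, there is a first $k$ with $u_k<\ell/\eta$. Family $k-1$ is nonempty, so
\[
T\ge(k-1)\ell\ge G(u_0,Y)-G(\ell/\eta,Y)-\ell .
\]
By (\ref{defY}), the right side is $(1-o(1))R_0\,g(\Lambda\mu)$, uniformly in this range of $\mu$. By (\ref{gbounds}), it is at least $(1-\varepsilon)T^*$ for small $\eta$ and large $R_0/n$.

Now let $\mu>1/\eta$. Stationary evaders force the team to cover every square of the initial family. Lemma~\ref{cost}, applied to the time interval $[0,\max\{T,s/V\}]$ rescaled by $V$, gives
\[
n\max\{VT,s\}\ge\frac{\pi u_0^2}{(1+\eta)W}.
\]
For large $R_0/n$ the right side exceeds $ns$. Hence, by (\ref{gbounds}),
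\[
T\ge\frac{u_0^2}{2(1+\eta)\mu R_0}\ge\frac{1-\eta}{1+\eta}\,\frac{u_0^2}{R_0^2}\,T^* ,
\]
which is again at least $(1-\varepsilon)T^*$.
\end{proof}

\section{Block Sweep Strategies for Sweepers with Panning Sensors}

\subsection{The Critical Speed}

An efficient mowing pattern may need many interlocking lanes, so the sweepers will clear large rectangular blocks along the moving front. A moving evader could slip through a pattern that only just covers a block. We therefore build in a margin first.

\begin{lem}\label{block}
Let $\kappa<\infty$. There are $\delta>0$, $\ell>0$ and an orientation $\theta_0$ with the following property. Let $P$ be a rectangle of any orientation with both sides at least $\ell$, and let $q$ be within $3\operatorname{diam}P$ of $P$. Then there is a $\kappa$-path of duration at most $(1+\eta)|P|/W$ that leads from $(q,\theta_0)$ to the center of $P$, ends with orientation $\theta_0$, and has, for each $x\in P$, a footprint containing $B(x,\delta)$.
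\end{lem}

\begin{proof}
By Lemma~\ref{limit}, a closed path $(p,\theta)$ of duration $(1+o(1))S^2/W$ covers $[0,S]^2$ as $S\to\infty$. Replace $p$ by $\tilde p=(1-\zeta)p-\zeta\Rot_\theta c$. By (\ref{star}),
\[
\tilde p+\Rot_\theta K\supset(1-\zeta)(p+\Rot_\theta K)+B(0,\zeta r_0).
\]
Slowing down by the factor $1+\zeta\kappa\rho$ gives a closed $\kappa$-path. It covers a square tile of side $\sigma=(1-\zeta)S$ with margin $\delta=\zeta r_0$. Choose $\zeta$ small and then $S$ large, so that its duration plus $3\sigma$ is at most $(1+\eta/2)\sigma^2/W$.

If $P$ has sides $A_1,A_2$, it meets at most $(A_1+3\sigma)(A_2+3\sigma)/\sigma^2$ tiles of the grid of side $\sigma$. These tiles are connected through edges or corners. Traverse a spanning tree depth first, and run a translate of the closed path once in each tile. The connecting translations take at most $3\sigma$ per tile. The trips from $q$ and to the center take $O(\operatorname{diam}P+\sigma+\rho)$. For large $\ell$ the total is at most $(1+\eta)|P|/W$.
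\end{proof}

From now on $\ell$ is the constant of Lemma~\ref{block}. To \emph{mow} $P$ means to run this path $V$ times faster. If that takes time at most $\delta$, every evader that is in $P$ at the start is detected. Put
\begin{gather*}
w=\ell/\eta,\qquad R_e=\ell(1+\eta^{-3}),\qquad \bar R=\mu R_0/\Lambda,\\
\Delta=\frac{\Lambda\ell w}{WV},\qquad T_e=\frac{4(1+\eta)R_e^2}{WV}\ge\Delta .
\end{gather*}
The protocol requires
\begin{equation}
\bar R>R_0+nw+\ell,\qquad T_e\le\delta,\qquad R_0>R_e. \label{cond}
\end{equation}
If $\mu\ge1+\varepsilon$, these conditions hold for small $\eta$ and large $R_0/n$.

Suppose that at the start of a cycle all undetected evaders lie in $B(0,R)$, where $R_e<R\le R_0$. Measure time from this moment. Let $m=\lceil2\pi R/(nw)\rceil$ and divide the plane into $nm$ equal sectors about the origin. Each sweeper receives $m$ consecutive sectors, numbered $j=0,\dots,m-1$. During $[j\Delta,(j+1)\Delta]$ it mows the block
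\[
\begin{gathered}
R+j\Delta-(1+\eta)\ell\le x_1\le R+j\Delta,\\
|x_2|\le w/2+\ell ,
\end{gathered}
\]
where the positive $x_1$-axis bisects its sector $j$. The block has area $(1+\eta)(1+2\eta)\ell w$, so time $\Delta$ suffices. The cycle lasts
\begin{equation}
h=m\Delta\le\ell\,\frac{R+nw}{\bar R}<\ell . \label{cycle}
\end{equation}

\begin{lem}\label{shrink}
At the end of the cycle all undetected evaders lie in $B(0,R+h-\ell)$.
\end{lem}

\begin{proof}
Consider an evader that starts in a sector numbered $j$. The half-angle of the sector is at most $w/(2R)<1$. So initially $x_1\ge0$ and $|x_2|\le w/2$. At time $j\Delta<\ell$ its position satisfies
\[
x_1\ge-\ell,\quad |x_2|\le w/2+\ell\le w,\quad |x|\le R+j\Delta .
\]
If $|x|\le R+j\Delta-\ell$, the evader ends the cycle in the stated disk. Otherwise
\[
|x|-|x_1|\le\frac{x_2^2}{|x|}\le\frac{w^2}{R_e-\ell}=\eta\ell .
\]
Then $|x_1|\ge R+j\Delta-(1+\eta)\ell>\ell$, so $x_1$ is positive. The evader is in the block when mowing begins, and it is detected.
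\end{proof}

It remains to check that the blocks are close enough for Lemma~\ref{block}. Each sweeper starts the search at the center of its first block, with orientation $\theta_0$. Within a cycle, the centers of its consecutive blocks are at most $2w+\ell\le3w$ apart. In the next cycle, rotate the partition so that each sweeper's first sector has the same bisector as its previous last one. This is possible because the sweepers are equally spaced. The two centers are then at most $\ell$ apart.

\subsection{Analytical Sweep Time Analysis}

\begin{thm}\label{upper}
For every sensor and every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following holds whenever $n\ge1$, $\kappa\in[0,\infty]$ and $R_0\ge Cn\rho$. If $V_s\ge(1+\varepsilon)V^*$, then a block sweep detects all evaders within time $(1+\varepsilon)T^*$. No evader leaves $B(0,(1+\varepsilon)R_0)$ undetected.
\end{thm}

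\noindent\emph{Proof.}
Run cycles with radii $R_{i+1}=R_i+h_i-\ell$ until the radius is at most $R_e$. By (\ref{cond}) and (\ref{cycle}), the decrements are bounded below by a positive number, so this takes finitely many cycles. Undetected evaders stay in $B(0,R_0+\ell)$ throughout.

Let $d=nw+\ell$. By (\ref{cycle}), for every $u\in[R_{i+1},R_i]$,
\[
\frac{h_i}{R_i-R_{i+1}}=\frac{h_i}{\ell-h_i}\le\frac{R_i+nw}{\bar R-R_i-nw}\le\frac{u+d}{\bar R-u-d}.
\]
All the radii are positive. Integrating over $u$ and summing gives
\begin{equation}
\sum_i h_i\le G(R_0+d,\bar R)=(R_0+d)\,g\Bigl(\frac{\mu R_0}{\Lambda(R_0+d)}\Bigr). \label{sum}
\end{equation}
Here $d/R_0\to0$. By (\ref{gbounds}), the right side is at most $(1+\varepsilon/2)T^*$ for small $\eta$ and large $R_0/n$, uniformly in $\mu\ge1+\varepsilon$.

\subsection{The End-game}

After the last cycle, all undetected evaders lie in the square $[-R_e,R_e]^2$, and every pivot is within $\ell$ of it. One sweeper mows this square in time at most $T_e\le\delta$, and so detects them all. They remain within $R_e+\delta$ of the origin meanwhile. By (\ref{gbounds}), $T^*\ge\pi R_0^2/(nWV)$. Hence
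\[
\frac{T_e}{T^*}\le\frac{4(1+\eta)nR_e^2}{\pi R_0^2}\longrightarrow0 .
\]
Together with (\ref{sum}), this proves Theorem~\ref{upper}. \hfill$\square$

\medskip
Theorems~\ref{lower} and~\ref{upper}, Proposition~\ref{width} and (\ref{fanvalues}) now give the comparison with (\ref{vlb}), and hence with the pincer speed (\ref{pincer}).

\begin{cor}\label{fans}
For a fixed fan, $V_c/V_{LB}\to2r/W(\kappa)$ as $R_0/(nr)\to\infty$, uniformly in $n$ and $\kappa$. In particular:
\begin{itemize}
\item[(a)] With unrestricted panning the limit is $1/\sqrt{5-4\cos\alpha}$.
\item[(b)] Without panning it is $2r/D$. For $\pi/6<\alpha<\pi/2$ it equals $1/(2\sin\alpha)$ for all $\kappa\le\kappa_*$.
\item[(c)] The limit never exceeds $1$. It is less than $1$ if $\alpha>\pi/6$, or if $\kappa>3\pi/(4r\sqrt{1-\cos\alpha})$.
\end{itemize}
\end{cor}

\subsection{Numerical Results}

Table~\ref{tab} evaluates parts (a) and (b) of the corollary. Every other pan limit gives a value between the two rows.

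\begin{table}[ht]
\centering
\caption{Limit of $V_c/V_{LB}$ as $R_0/(nr)\to\infty$}\label{tab}
\begin{tabular}{c|cccccc}
$\alpha$&$10^\circ$&$30^\circ$&$45^\circ$&$60^\circ$&$90^\circ$&$180^\circ$\\\hline
$\kappa=0$&1&1&0.707&0.577&0.500&0.500\\
$\kappa=\infty$&0.971&0.807&0.679&0.577&0.447&0.333
\end{tabular}
\end{table}

We have not estimated the constant $C$ in the theorems. On small disks, a gain can be obtained by spinning the fans while their pivots follow the pincer spirals of \cite{swarm,fan}.

\begin{prop}\label{finite}
Let the sensors be fans, and let $\kappa=\infty$, $n$ be even, $R_0>2\rho$ and $V_s>V_T$. Put $\lambda_0=\exp\bigl(2\pi V_T/(n\sqrt{V_s^2-V_T^2})\bigr)$. If
\begin{equation}
(R_0-\rho)(\lambda_0-1)<\frac{2\rho V_s}{V_s+V_T}, \label{fin}
\end{equation}
then the team can keep all undetected evaders in $B(0,R_0+2\rho)$ forever.
\end{prop}

\begin{proof}
Choose $\zeta\in(0,1)$ so that (\ref{fin}) also holds for $\rho'=(1-\zeta)\rho$. By (\ref{star}) with $c=0$, each disk $B(y,\zeta r_0)$ with $|y|\le\rho'$ lies in some rotation of $K$. Let the fans make one revolution in time $\zeta r_0/(V+1)$. An evader that comes within $\rho'$ of a pivot is then detected before it travels a further $\zeta\rho$. Call such an evader \emph{caught}.

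Place the pivots in $n/2$ coincident pairs, equally spaced on the circle of radius $R_0-\rho'$. The members of a pair spiral in opposite directions with outward radial speed $1$. Each meets a member of the next pair after time $h=(R_0-\rho')(\lambda_0-1)$.

An evader with $|x(h)|>R_0+h-2\rho'$ satisfies $R_0+t-2\rho'<|x(t)|\le R_0+t$ on $[0,h]$. Its polar angle starts in a gap between two pivots that closes at time $h$. So at some moment it has the angle of a pivot, and it is caught.

The pivots now return radially to radius $R_0-\rho'$, in time $h/V$. By (\ref{fin}), $h+h/V\le2\rho'$, so all uncaught evaders are again in $B(0,R_0)$. Repeat the cycle. No undetected evader gets farther from the origin than $R_0+2\rho'+\zeta\rho\le R_0+2\rho$.
\end{proof}

For example, take $R_0=1000$, $r=100$ and $V_T=1$, as in the numerical study of \cite{fan}, with $n=2$ and $\alpha=30^\circ$. Then $\rho\approx123.93$. At $V_s=13.5$ the two sides of (\ref{fin}) are about $230.3$ and $230.8$. So this speed confines the evaders, although $V_{LB}\approx15.71$.

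\section{Conclusions and Future Research Directions}

When $R_0/(nr)$ is large, the opening angle and the pan limit affect the leading terms of the critical speed and the search time only through the mowing width. This number is defined by one sweeper covering a static square. Pincer pairs are not needed to attain these leading terms, and no form of cooperation improves on them.

Three questions remain open here. The first is the value of $W(\kappa)$ at intermediate pan limits, including whether fans with $\alpha\le30^\circ$ gain from arbitrarily slow panning. The second is the size of the error terms. The third is the regime in which $nr$ is comparable to $R_0$, where the sweepers need not be much faster than the evaders and our reduction to static covering does not apply.

\end{document}
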